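\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[top=2.5cm,bottom=2.3cm,inner=2.3cm,outer=2.3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Nonparametric identifiability of multivariate logistic mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture of $p$-variate logistic distributions is a function of $p$ variables, whereas its mixing distribution over locations and coordinatewise scales lives in dimension $2p$. We prove that for $p\ge2$ the mixture nevertheless determines an arbitrary compactly supported mixing distribution, provided that the scale of one coordinate is known to lie in an interval $[a,b]$ with $b<3a$. Bounded locations can be replaced by sufficiently fast doubly exponential tails, and this order of decay is necessary. On compact parameter sets the restriction on the scale ratio can be dropped if the dimension is large compared with the range of the standardized locations, or if the components have a common volume or a common shape.
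\end{abstract}

\section{Introduction}

A mixture model describes a heterogeneous population by a distribution on the parameters of a simpler model. When the population need not consist of finitely many groups, this mixing distribution is left unspecified and is estimated by nonparametric maximum likelihood~\cite{KW,Lindsay}. Such an estimate can be consistent only if the mixture determines the mixing distribution.

When both location and scale are random, there are two reasons to expect that it does not. The mixing distribution has twice as many variables as the observations. Moreover, normal mixtures are not identifiable on any open set of locations and scales, because the normal density satisfies the heat equation. Obstructions of this type are studied by Le, Bariletto, Rinaldo and Ho~\cite{LBRH}, and identifiable supports for normal mixtures by Nguyen and Nguyen~\cite{NN}. The classical theorems of Teicher~\cite{T61,T63}, Yakowitz and Spragins~\cite{YS} and Holzmann, Munk and Gneiting~\cite{HMG} concern one-parameter families or finite mixtures.

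For the multivariate logistic distribution of Malik and Abraham~\cite{MA}, Shi, Zheng and Han~\cite{SZH} treated finite mixtures that are univariate or have a common scale vector. They conjectured that all finite mixtures are identifiable. Shi~\cite{Shi} recently proved this conjecture. He also proved identifiability for compactly supported mixing distributions with finitely many scale vectors, studied an additional shape parameter, and gave a counterexample with unbounded locations.

In this paper the scales may be continuously distributed as well. We show that in every dimension $p\ge2$ there are parameter sets of full dimension $2p$ on which \emph{all} mixing distributions are identifiable. A box has this property as soon as one of its $p$ scales varies by a factor less than three. Any fixed compact range for the location and scale of each coordinate has it once $p$ is large enough. We also find the order of tail decay at which identifiability is lost when the locations are unbounded.

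\section{Main results}

\subsection{Multivariate logistic mixture models}

Let $\Theta=\R^p\times(0,\infty)^p$. For $\theta=(\mu,\sigma)\in\Theta$, the multivariate logistic distribution function is
\begin{equation}
L(x;\theta)=\Big[1+\sum\nolimits_{k=1}^p e^{-z_k}\Big]^{-1},\qquad z_k=\frac{x_k-\mu_k}{\sigma_k}.
\end{equation}
It is the distribution function of $(\mu_k+\sigma_k\log(E_0/E_k))_{k=1}^p$, where $E_0,\dots,E_p$ are independent standard exponential variables. Its characteristic function is therefore $e^{i\xi\cdot\mu}\varphi_\sigma(\xi)$, where
\begin{equation}\label{eq:cf}
\varphi_\sigma(\xi)=\Gamma(1+i\sigma\cdot\xi)\prod\nolimits_{k=1}^p\Gamma(1-i\sigma_k\xi_k)\ne0 .
\end{equation}
For a finite signed Borel measure $\nu$ on $\Theta$ put
\[
H(x,\nu)=\int_\Theta L(x;\theta)\,d\nu(\theta).
\]
If $G$ is a probability measure, $H(\cdot,G)$ is the mixture with mixing distribution $G$.

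We use two classes of mixing distributions. For compact $K\subset\Theta$, let $\mathfrak R(K)$ be the set of all probability measures on $K$. For compact $S\subset(0,\infty)^p$ and $c>0$, let $\mathfrak R_c(S)$ be the set of probability measures $G$ on $\R^p\times S$ with
\[
\int\exp\big(e^{c|\mu|}\big)\,dG<\infty .
\]
Here $|\cdot|$ is the maximum norm. Throughout, $0<s_-\le s_+$ are such that all scale vectors under consideration lie in $[s_-,s_+]^p$.

\subsection{Identifiability}

A class of mixing distributions is \emph{identifiable} if $G\mapsto H(\cdot,G)$ is one to one on it.

\begin{thm}\label{thm:main}
Let $p\ge2$ and let $S\subset(0,\infty)^p$ be compact. Assume that the projection of $S$ on some coordinate axis contains no interval of the form $[a,3a]$. Then $\mathfrak R_c(S)$ is identifiable for all sufficiently large $c$. In particular, $\mathfrak R(K)$ is identifiable for every compact $K\subset\R^p\times S$.
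\end{thm}

The assumption holds if one scale lies in $[a,b]$ with $b<3a$. It also holds if one scale lies in a sufficiently small neighbourhood of a given finite set. The next theorem shows that the tail condition has the right form. In particular, Gaussian tails are not enough.

\begin{thm}\label{thm:tails}
If the compact set $S$ has at least two points, then $\mathfrak R_c(S)$ is not identifiable for $0<c\le1/(18s_+)$.
\end{thm}

The following two theorems put no bound on the ratio of the scales.

\begin{thm}\label{thm:dim}
Let $K\subset\Theta$ be compact, with $|\mu_k|\le B\sigma_k$ on $K$ for all $k$. If $p>1+e^{4B}$, then $\mathfrak R(K)$ is identifiable. Thus, if each pair $(\mu_k,\sigma_k)$ ranges over a fixed compact subset of $\R\times(0,\infty)$, the model is identifiable in all sufficiently high dimensions.
\end{thm}

\begin{thm}\label{thm:shape}
Let $p\ge2$ and let $K\subset\Theta$ be compact. Assume that $\prod_k\sigma_k^{r_k}$ takes finitely many values on $K$ for some nonzero $r\in\mathbb Z^p$. Then $\mathfrak R(K)$ is identifiable.
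\end{thm}

In the terminology of model-based clustering~\cite{CG}, this covers components of a common volume ($\prod_k\sigma_k$ is fixed) and of a common shape ($\sigma$ is a multiple of a fixed vector). We record two statistical consequences.

\begin{cor}\label{cor:mle}
Let $K$ be a compact set covered by Theorem~\ref{thm:main}, \ref{thm:dim} or~\ref{thm:shape}. For independent observations from $H(\cdot,G_0)$ with $G_0\in\mathfrak R(K)$, every sequence of maximum likelihood estimators over $\mathfrak R(K)$ converges weakly to $G_0$ almost surely.
\end{cor}

\begin{cor}\label{cor:logit}
Let $p\ge2$ and $d\ge1$. Among the distributions $G$ of $(a,\beta)\in\R^p\times\R^d$ with compact support in $\{\beta_1<0\}$, each is determined by the values of
\[
\int\Big[1+\sum\nolimits_{k=1}^p\exp(a_k+\beta\cdot u_k)\Big]^{-1}dG(a,\beta)
\]
on any nonempty open set of $(u_1,\dots,u_p)\in(\R^d)^p$.
\end{cor}

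This integral is the probability of the outside option in the random coefficients logit model. Identification of the distribution of the slopes $\beta$ in that model is due to Fox, Kim, Ryan and Bajari~\cite{FKRB}. In Corollary~\ref{cor:logit} all intercepts are random too, and they may depend on the slopes.

Complex singularities were used to identify finite sigmoidal networks by Fefferman~\cite{Fef}, and finite logistic mixtures by Shi~\cite{Shi}. Those arguments approach the singularity of a single component, which a continuous mixing distribution does not allow. We instead transform one variable and carry another around one singularity of every component at once. Each component comes back multiplied by a factor that depends on its scale in the transformed coordinate. Repeating the circuit gives infinitely many new equations, and these separate the scales. We first prove three lemmas.

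Call a finite signed measure $\nu$ \emph{null} if $H(\cdot,\nu)\equiv0$. Call it \emph{$c$-admissible} if it is carried by $\R^p\times[s_-,s_+]^p$ and $\int\exp(e^{c|\mu|})\,d|\nu|<\infty$. Admissibility passes to restrictions and to smaller $c$. In the lemmas $p\ge2$. For $y=(x_1,\dots,x_{p-1})$ and real $t$ with $|t|<1/(2s_+)$, put
\begin{equation}\label{eq:kernel}
D(y;\theta)=1+\sum_{k=1}^{p-1}e^{-z_k},\qquad
Q(y,t;\theta)=e^{t\mu_p}\,\frac{\pi\sigma_pt}{\sin\pi\sigma_pt}\,D(y;\theta)^{-1-\sigma_pt}.
\end{equation}
Given $\nu$ and a Borel set $E\subset\Theta$, define
\begin{equation}
\Phi_m(y,t)=\int\exp\big(-2\pi i\,m\,t\,\sigma_p\mathbf 1_E(\theta)\big)\,Q(y,t;\theta)\,d\nu(\theta),\qquad m\in\mathbb Z .
\end{equation}
We write $\Phi_m\equiv0$ if it vanishes for all real $y$ and all such $t$. Since $L$ is symmetric in the coordinates, any two distinct indices may play the roles of $1$ and $p$.

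\begin{lem}\label{lem:transform}
Let $\nu$ be $c$-admissible for some $c>0$.

{\rm(a)} The measure $\nu$ is null if and only if $\Phi_0\equiv0$.

{\rm(b)} If $\Phi_m\equiv0$ for all $m\in\mathbb Z$, then the restriction of $\nu$ to $E\cap\{\sigma_p\in I\}$ is null for every Borel set $I\subset(0,\infty)$.
\end{lem}

\begin{proof}
(a) Let $\Lambda(z)=(1+e^{-z})^{-1}$ be the standard logistic distribution function. Its moment generating function is $\pi u/\sin\pi u$ for $|u|<1$. We have $L=D^{-1}\Lambda(z_p+\log D)$, and hence
\[
\int_\R e^{tx_p}\,\partial_{x_p}L\,dx_p=Q(y,t;\theta).
\]
As $D\ge1$, we have $0<Q\le\frac\pi2e^{t\mu_p}$, so Fubini's theorem applies. Thus $\Phi_0(y,\cdot)$ is the moment generating function of the signed measure on $\R$ whose distribution function is $x_p\mapsto H((y,x_p),\nu)$. It vanishes near $0$ if and only if that measure is zero.

(b) Fix $y$ and $t\ne0$. The image of $Q\,d\nu$ under $\theta\mapsto t\sigma_p\mathbf 1_E(\theta)$ is a finite signed measure on $(-\frac12,\frac12)$. Its Fourier coefficients are $\Phi_m(y,t)=0$, so it is zero. Evaluating it on the set $tI$, which does not contain $0$, gives
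\[
\int_{E\cap\{\sigma_p\in I\}}Q(y,t;\theta)\,d\nu(\theta)=0 .
\]
This extends to $t=0$ by continuity. Now apply (a) to the restriction.
\end{proof}

Fix real $x_2,\dots,x_{p-1}$, replace $x_1$ by a complex variable $\zeta$, and put
\[
C_\theta=1+\sum\nolimits_{k=2}^{p-1}e^{-z_k},\qquad v_\theta=\mu_1-\sigma_1\log C_\theta .
\]
Then $D=C_\theta(1+e^{-(\zeta-v_\theta)/\sigma_1})$ is entire in $\zeta$. Its zeros are simple and lie at
\begin{equation}\label{eq:zeros}
\zeta=v_\theta+i\pi j\sigma_1,\qquad j\ \text{odd}.
\end{equation}
Consider a positively oriented simple closed curve that starts at the real point $x_1$, avoids these zeros and encloses $N$ of them. Along it $\log D$ increases by $2\pi iN$. Analytic continuation along the curve therefore acts by
\begin{equation}\label{eq:monodromy}
Q\longmapsto e^{-2\pi iN\sigma_pt}\,Q .
\end{equation}

\begin{lem}\label{lem:loop}
Let $0<\delta\le s_-$ and $c(\delta)=10(1+s_+/s_-)/\delta$. Let $\nu$ be null and $c(\delta)$-admissible. Assume that for some $h>0$
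\begin{equation}\label{eq:gap}
|\sigma_1-h|\ge\delta\quad\text{and}\quad3\sigma_1-h\ge\delta\qquad|\nu|\text{-almost everywhere}.
\end{equation}
Then, with $E=\{\sigma_1<h\}$, we have $\Phi_m\equiv0$ for all $m\in\mathbb Z$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:transform}(a), $\Phi_0\equiv0$. We assume $\Phi_m\equiv0$ and prove $\Phi_{m\pm1}\equiv0$. Fix $y$ and $t$, and put $A=1+s_+/s_-$. The complex measure $\nu_m=\exp(-2\pi imt\sigma_p\mathbf 1_E)\nu$ has total variation measure $|\nu|$. Below, $C$ denotes constants that do not depend on $R$.

For large $R$, let $\gamma_R$ be the boundary of the rectangle
\[
|\operatorname{Re}\zeta|\le2AR,\qquad0\le\operatorname{Im}\zeta\le\pi h,
\]
starting and ending at $x_1$. If $|\mu|\le R$, then $0\le\log C_\theta\le R/s_-+C$, and so $|v_\theta|\le AR+C$. By \eqref{eq:zeros} and \eqref{eq:gap}, every zero of $D$ is then at distance at least $\pi\delta$ from $\gamma_R$. The number of zeros inside $\gamma_R$ is $\mathbf 1_E(\theta)$.

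Within distance $3\delta$ of $\gamma_R$ we stay at distance at least $(\pi-3)\delta$ from the zeros. There
\[
|\partial_\zeta\log D|=\sigma_1^{-1}\big|1+e^{(\zeta-v_\theta)/\sigma_1}\big|^{-1}\le C .
\]
Hence $|\log D|\le CR$ during one circuit of $\gamma_R$, on all discs of radius $3\delta$ centred on it. It follows that
\[
\Psi_R(\zeta)=\int_{|\mu|\le R}Q\big((\zeta,x_2,\dots,x_{p-1}),t;\theta\big)\,d\nu_m(\theta)
\]
continues analytically along these discs, and is bounded on them by $M_R=e^{CR}$.

On the first disc, centred at $x_1$, the function $Q$ is holomorphic and bounded by $e^{C(1+|\mu|)}$ for every $\mu$, since all zeros have $|\operatorname{Im}\zeta|\ge\pi\delta$. The integral over all $\mu$ is thus holomorphic on this disc. It equals $\Phi_m=0$ on the real diameter, so it vanishes on the disc. Therefore, on the first disc,
\[
|\Psi_R|\le\int_{|\mu|>R}e^{C(1+|\mu|)}\,d|\nu|\le C\exp\big(-\tfrac12e^{10AR/\delta}\big).
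\]

Choose successive centres on $\gamma_R$ at most $\delta$ apart. For large $R$, a circuit takes at most $9AR/\delta$ steps. Apply Hadamard's three circles theorem with radii $\delta,2\delta,3\delta$. It shows that a bound $|\Psi_R|/M_R\le\varepsilon\le1$ on one disc of radius $\delta$ gives the bound $\varepsilon^\vartheta$ on the next, where $\vartheta=\log(3/2)/\log3>1/e$. After one circuit in either direction, \eqref{eq:monodromy} gives
\[
\Big|\int_{|\mu|\le R}Q(y,t;\theta)\,d\nu_{m\pm1}(\theta)\Big|\le e^{CR}\exp\big(-\tfrac12e^{AR/\delta}\big).
\]
Letting $R\to\infty$, we obtain $\Phi_{m\pm1}(y,t)=0$.
\end{proof}

\begin{lem}\label{lem:narrow}
Let $\nu$ be null and $c(s_-/2)$-admissible. If $\nu$ is carried by $\{a\le\sigma_j\le2a\}$ for some $j$ and some $a\ge s_-$, then $\nu=0$.
\end{lem}

\begin{proof}
Assume that $j=1$. Condition \eqref{eq:gap} holds with $h=5a/2$ and $\delta=s_-/2$, and $E$ carries $\nu$. By Lemmas~\ref{lem:loop} and~\ref{lem:transform}(b), the restriction of $\nu$ to $\{\sigma_k\in I_k\}$ is null for every $k\ne1$ and every Borel set $I_k$. This restriction satisfies the same assumptions as $\nu$, so we may restrict in $k=2,\dots,p$ successively.

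If $I_2\subset[a',2a']$ for some $a'\ge s_-$, the second coordinate can now play the role of the first. We may then restrict to $\{\sigma_1\in I_1\}$ as well. By additivity, the restriction of $\nu$ to $\{\sigma\in I_1\times\dots\times I_p\}$ is null for all Borel sets $I_1,\dots,I_p$.

Take Fourier transforms of the corresponding mixtures and approximate uniformly by step functions. This gives
\[
\int f(\sigma)\,e^{i\xi\cdot\mu}\varphi_\sigma(\xi)\,d\nu(\theta)=0
\]
for all $\xi\in\R^p$ and all continuous $f:[s_-,s_+]^p\to\mathbb C$. By \eqref{eq:cf} we may take $f(\sigma)=e^{i\eta\cdot\sigma}/\varphi_\sigma(\xi)$ with any $\eta\in\R^p$. Hence the Fourier transform of $\nu$ on $\R^{2p}$ is zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Assume that the projection $S_1$ of $S$ on the first axis contains no interval $[a,3a]$. The function
\[
a\longmapsto\max_{a\le h\le3a}\operatorname{dist}\big(h,\,S_1\cup\{3a\}\big)
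\]
is continuous, and it is positive because $S_1$ is closed. Let $\delta\in(0,s_-/2]$ be a lower bound for it on $S_1$, and let $c\ge c(\delta)$.

Suppose that $G_1,G_2\in\mathfrak R_c(S)$ have the same mixture and that $\nu=G_1-G_2\ne0$. Let $a\in S_1$ be the essential infimum of $\sigma_1$ with respect to $|\nu|$. By the choice of $\delta$, some $h\in(a,3a)$ satisfies \eqref{eq:gap}. By Lemmas~\ref{lem:loop} and~\ref{lem:transform}(b), the restriction of $\nu$ to $\{\sigma_1<h,\ a'\le\sigma_p\le2a'\}$ is null for every $a'\ge s_-$. By Lemma~\ref{lem:narrow} it is zero. Hence $|\nu|\{\sigma_1<h\}=0$, which contradicts $h>a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tails}}]
It suffices to treat $c=1/(18s_+)$. We write one function as a signed location mixture at each of two scale vectors. Let
\[
g(x)=\exp\Big(-\sum\nolimits_k\cosh(3cx_k)\Big).
\]
For complex $x$ with $|\operatorname{Im}x|\le2\pi s_+$ we have $\cos(3c\operatorname{Im}x_k)\ge\frac12$, and so
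\begin{equation}\label{eq:g}
|g(x)|\le\exp\big(-\tfrac14e^{3c|\operatorname{Re}x|}\big).
\end{equation}

Hankel's formula states that $1/\Gamma(1+u)=(2\pi i)^{-1}\int e^ww^{-1-u}\,dw$. We take the contour made of the unit circle and the two sides of $(-\infty,-1]$. Applying the formula to each factor of \eqref{eq:cf} gives
\[
\frac1{\varphi_\sigma(\xi)}=\int e^{i\xi\cdot Y}\,d\rho,\qquad
Y_k=\sigma_k(\log w_k-\log w_0),\qquad
d\rho=\prod_{k=0}^p\frac{e^{w_k}\,dw_k}{2\pi i\,w_k}.
\]
Here $|\operatorname{Im}Y|\le2\pi s_+$ and $e^{2c|\operatorname{Re}Y|}\le\max_k|w_k|^{1/9}$. Put $f_\sigma(\mu)=\int g(\mu-Y)\,d\rho$. We have
\[
e^{c|\mu|}\le e^{2c|\mu-\operatorname{Re}Y|}+e^{2c|\operatorname{Re}Y|}.
\]
Together with \eqref{eq:g} and the exponential decay of $\rho$, this shows that $\int\exp(e^{c|\mu|})|f_\sigma(\mu)|\,d\mu<\infty$.

By Cauchy's theorem, the Fourier transform of $f_\sigma$ is $\hat g/\varphi_\sigma$. This function is Hermitian and nonzero, so $f_\sigma$ is real and nonzero. For distinct $\sigma,\sigma'\in S$ let
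\[
\nu=f_\sigma(\mu)\,d\mu\otimes\delta_\sigma-f_{\sigma'}(\mu)\,d\mu\otimes\delta_{\sigma'} .
\]
The mixture of $\nu$ has Fourier transform $\hat g-\hat g=0$. Thus $\nu$ is a nonzero null measure of total mass zero. Its positive and negative parts, divided by their common mass, are distinct members of $\mathfrak R_c(S)$ with the same mixture.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dim}}]
Let $\nu$ be a null measure on $K$. Put $h=\frac12\log(p-1)$, so that $h>2B$, and let $\lambda_\theta=z_1+\log C_\theta$. At $y=0$ we have $|z_1|\le B$ and $(p-1)e^{-B}\le C_\theta\le(p-1)e^B$. Hence $|\lambda_\theta-2h|\le2B<h$ there. By compactness,
\[
h<\lambda_\theta<3h\qquad\text{for all }\theta\in K\text{ and all real }y\text{ near }0 .
\]

Fix such a $y$. The zeros \eqref{eq:zeros} are the points $x_1+\sigma_1(-\lambda_\theta+i\pi j)$ with $j$ odd. Consider the triangle with vertices
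\[
x_1,\qquad x_1+R(-h+i\pi),\qquad x_1-Rh,\qquad\text{where }R=4s_+ .
\]
A zero lies inside it exactly when $0<j<\lambda_\theta/h$, that is, when $j=1$. No zero lies on its boundary. As $K$ is compact, the zeros keep a uniform distance from the boundary.

We may therefore continue the identity $\Phi_0=0$ under the integral sign around the triangle, any number of times and in either direction. By \eqref{eq:monodromy}, this gives $\Phi_m(y,t)=0$ for all $m$, with $E=\Theta$. Each $\Phi_m$ is real analytic in $y\in\R^{p-1}$, so $\Phi_m\equiv0$. By Lemma~\ref{lem:transform}(b), the restriction of $\nu$ to $\{a\le\sigma_p\le2a\}$ is null for every $a\ge s_-$. By Lemma~\ref{lem:narrow} it is zero. Thus $\nu=0$.
\end{proof}

The next proof expands the mixture in exponentials and looks at terms with prime indices. Primes are also used for finite sums of sigmoids by Xia and Xu~\cite{XX}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:shape}}]
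Number the coordinates so that $r_k\ne0$ exactly for $k\le q$. Suppose that $\nu\ne0$ is a null measure on $K$, with support $K'$. Let $V(\theta)=\sigma_1\cdots\sigma_q$ and $V^*=\max_{K'}V$. Choose $a\ge s_-$ so that the compact set
\[
F=\{\theta\in K':V(\theta)\ge\tfrac34V^*,\ a\le\sigma_1\le2a\}
\]
has $|\nu|(F)>0$. We show that the restriction of $\nu$ to $F$ is null, which contradicts Lemma~\ref{lem:narrow}.

Fix real $x_{q+1},\dots,x_p$. Put $U=1+\sum_{k>q}e^{-z_k}$ and $w_k=e^{\mu_k/\sigma_k}/U$ for $k\le q$. For $n\in\{0,1,\dots\}^q$ let $T_n\theta=(n_k/\sigma_k)_{k\le q}$. When all entries of $\bar x=(x_1,\dots,x_q)$ are large, the geometric series gives
\begin{equation}\label{eq:series}
L=\sum_n b_n\,U^{-1}w^n\,e^{-\bar x\cdot T_n\theta},\qquad
b_n=(-1)^{n_1+\dots+n_q}\frac{(n_1+\dots+n_q)!}{n_1!\cdots n_q!}.
\end{equation}
The convergence is absolute and uniform on $K$. By uniqueness of the Laplace transform, the image measures satisfy
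\begin{equation}\label{eq:spectrum}
\sum\nolimits_n b_n\,(T_n)_*\big(U^{-1}w^n\,\nu\big)=0 .
\end{equation}

Let $\kappa=s_+/s_-$. The quotients of two values of $\prod_k\sigma_k^{r_k}$ on $K$ form a finite set. Let $n_0\ge\kappa$ exceed the reduced numerators and denominators of its rational members. Call $n$ \emph{good} if all its entries are prime, $n_1>n_0$, and $n_{k+1}>\kappa n_k$ for $k<q$. We claim that
\[
n\text{ good},\quad\theta\in F,\quad\theta'\in K',\quad T_n\theta=T_{n'}\theta'\qquad\Longrightarrow\qquad n'=n .
\]

Indeed, $m_k=n_k'/n_k=\sigma_k'/\sigma_k$ lies in $(0,\kappa]$, and $\prod_km_k^{r_k}$ is one of the rational quotients just mentioned. We show by descending induction on $k$ that $m_k$ is an integer. For $j>k$, the integer $m_j$ is smaller than $n_k$. For $j<k$, both $n_j$ and $n_j'$ are smaller than $n_k$. So the prime $n_k$ has exponent zero in every $m_j$ with $j\ne k$. It also has exponent zero in the product, because $n_k>n_0$. Since $r_k\ne0$, its exponent in $m_k$ is zero, and hence $n_k$ divides $n'_k$. This completes the induction. Now $V^*\ge V(\theta')=V(\theta)\prod_km_k$ and $V(\theta)\ge\frac34V^*$ force all $m_k=1$, which proves the claim.

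Within $K'$, membership of $F$ depends only on $\sigma_1,\dots,\sigma_q$. Evaluating \eqref{eq:spectrum} on $T_nF$ therefore gives
\[
J(n):=\int_FU^{-1}w^n\,d\nu=0\qquad\text{for every good }n .
\]
The function $J$ is entire on $\mathbb C^q$. In each variable separately, it is bounded on the right half-plane after division by an exponential. By the Blaschke condition, a bounded holomorphic function on that half-plane which vanishes at all large primes is zero, because the reciprocals of the primes have an infinite sum. Applying this to $n_q,n_{q-1},\dots,n_1$ in turn, we get $J\equiv0$.

By \eqref{eq:series}, $\int_FL\,d\nu=0$ for large $\bar x$, and by real analytic continuation for all $\bar x$. Since $x_{q+1},\dots,x_p$ were arbitrary, the restriction of $\nu$ to $F$ is null.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:mle}}]
This is the standard argument~\cite{KW}. The set $\mathfrak R(K)$ is compact and metrizable in the weak topology. The mixture density $f_G(x)$ is continuous in $G$, and $|\log f_G(x)|\le C(1+|x|)$ uniformly in $G$. By the uniform law of large numbers, the average log-likelihood converges almost surely, uniformly in $G$, to $\int f_{G_0}\log f_G$. By Jensen's inequality and identifiability, this continuous function of $G$ has its only maximum at $G_0$.
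\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:logit}}]
The integral is real analytic, so it is known for all $u_1,\dots,u_p$. Write $u_k=(x_k,u_k')$ and $\beta=(\beta_1,\beta')$. For fixed $u_1',\dots,u_p'$, the integral is a logistic mixture in $x$ with
\[
\sigma_1=\dots=\sigma_p=-1/\beta_1,\qquad\mu_k=\sigma_k(a_k+\beta'\cdot u_k').
\]
Theorem~\ref{thm:shape} determines the law of $(\beta_1,(a_k+\beta'\cdot u_k')_{k\le p})$. Hence the characteristic function of $(\beta_1,a,\beta')$ is known at all points $(\eta,\xi,\sum_k\xi_ku_k')$. As the $u_k'$ vary, these points fill the dense set $\{\xi\ne0\}$.
\end{proof}

\noindent\textbf{Open Problem}: For a fixed $p\ge2$, is $\mathfrak R(K)$ identifiable for every compact $K\subset\Theta$? We have not settled this. On a large box the zeros \eqref{eq:zeros} with $j=1$ and $j=3$ overlap, and the curves used above do not exist.

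\section{Conclusions}

In dimension at least two, multivariate logistic mixtures determine arbitrary compactly supported distributions of location and scale in each of three situations: one scale varies by a factor less than three; the dimension is large relative to the standardized locations; or the components share their volume or shape. In the first situation the boundary between identifiable and nonidentifiable location tails is doubly exponential. The best constant in this tail condition remains open, as does the case of general compact sets in a fixed dimension.

\begin{thebibliography}{99}
\small
\bibitem{CG} G. Celeux and G. Govaert, Gaussian parsimonious clustering models, \emph{Pattern Recognition} 28 (1995), 781--793.
\bibitem{Fef} C. Fefferman, Reconstructing a neural net from its output, \emph{Rev. Mat. Iberoamericana} 10 (1994), 507--555.
\bibitem{FKRB} J. T. Fox, K. Kim, S. P. Ryan and P. Bajari, The random coefficients logit model is identified, \emph{J. Econometrics} 166 (2012), 204--212.
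\bibitem{HMG} H. Holzmann, A. Munk and T. Gneiting, Identifiability of finite mixtures of elliptical distributions, \emph{Scand. J. Statist.} 33 (2006), 753--763.
\bibitem{KW} J. Kiefer and J. Wolfowitz, Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, \emph{Ann. Math. Statist.} 27 (1956), 887--906.
\bibitem{LBRH} D. Le, N. Bariletto, A. Rinaldo and N. Ho, Partial differential equation barriers to identifiability in infinite mixture models, arXiv:2608.08597 (2026).
\bibitem{Lindsay} B. G. Lindsay, \emph{Mixture Models: Theory, Geometry and Applications}, Institute of Mathematical Statistics, 1995.
\bibitem{MA} H. J. Malik and B. Abraham, Multivariate logistic distributions, \emph{Ann. Statist.} 1 (1973), 588--590.
\bibitem{NN} N. N. Nguyen and X. Nguyen, Identifiability of infinite location-scale Gaussian mixtures, arXiv:2611.29836 (2026).
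\bibitem{Shi} Z. Shi, Finite and compactly supported mixtures of multivariate logistic laws, arXiv:2612.10568 (2026).
\bibitem{SZH} Z. Q. Shi, T. R. Zheng and J. Q. Han, Identifiability of multivariate logistic mixture models, arXiv:1208.3546 (2012).
\bibitem{T61} H. Teicher, Identifiability of mixtures, \emph{Ann. Math. Statist.} 32 (1961), 244--248.
\bibitem{T63} H. Teicher, Identifiability of finite mixtures, \emph{Ann. Math. Statist.} 34 (1963), 1265--1269.
\bibitem{XX} Y. Xia and Z. Xu, Finite samples for shallow neural networks, arXiv:2503.12744 (2025).
\bibitem{YS} S. J. Yakowitz and J. D. Spragins, On the identifiability of finite mixtures, \emph{Ann. Math. Statist.} 39 (1968), 209--214.
\end{thebibliography}

\end{document}
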